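\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yh}{\widehat{\mathcal{Y}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ed}{\operatorname{ed}}

\title{A Characterization of Target Losses with Low-Dimensional\\ Convex Surrogates in Offline and Online Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

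\begin{document}
\maketitle

\begin{abstract}
This paper asks for which target losses structured prediction can be reduced to convex optimization over a low-dimensional score space. General methods, including the online method of \citet{sakaue}, assume that the target loss is affine in an embedding of the outputs. We give a necessary and sufficient condition. A bounded target loss on an output set $\Y$ has, for every $\eps>0$, a convex surrogate of dimension $\poly(\ln|\Y|,1/\eps)$ that is calibrated up to error $\eps$ if and only if the following holds: any input that lowers the Bayes risk noticeably also helps noticeably to predict some \emph{single bit} of the output. Equivalently, a nearly optimal prediction can be found by asking one yes--no question about each of polynomially many sampled outputs. The main step converts any such adaptive procedure into one convex loss. The same condition determines when finite surrogate regret is possible, up to the same tolerance, in online structured prediction with noisy outputs. As applications, we obtain low-dimensional convex surrogates for geodesically convex losses, and we prove that the edit distance requires exponential dimension even at inverse-polynomial tolerance.
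\end{abstract}

\section{Introduction}
In structured prediction, the output set $\Y$ consists of objects such as label sets, rankings, or sentences, and its size $K=|\Y|$ is exponential in the size of one object. The target loss $L$ is rarely minimized directly. Instead, one learns a map from inputs to scores $\theta\in\R^d$ by minimizing a convex surrogate loss $S(\theta;y)$, and decodes scores into predictions. This approach is sound when $S$ is \emph{calibrated}, meaning that nearly optimal scores decode to nearly Bayes-optimal predictions \citep{bartlett}. It is affordable only when $d$ is far smaller than $K$.

The same framework underlies online structured prediction. Building on \citet{hoeven}, \citet{sakaue} combined online gradient descent with randomized decoding. Their cumulative target loss exceeds the cumulative surrogate loss of any linear estimator by a \emph{surrogate regret} that does not grow with the horizon. Like the offline methods of \citet{ciliberto} and \citet{blondel}, their method requires $L$ to be affine in an embedding of the outputs. Their comparison with the Bayes rule further requires noiseless data.

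It has been unclear how far the framework can reach when outputs are noisy. \citet{ramaswamy} formalized this question through the \emph{convex calibration dimension}, the least $d$ for which a calibrated convex surrogate exists. They bounded it above by the rank of the loss matrix, which can be very loose: classification with abstention at cost $1/2$ has rank of order $K$ but a surrogate of dimension $\lceil\log_2K\rceil$ \citep{abstain}. The known general lower bounds examine one output distribution at a time \citep{ramaswamy,flats}, and to our knowledge they have no general converse. They also concern exact calibration, which is fragile. The 0-1 loss needs dimension $K-1$ exactly, yet random projections in the spirit of \citet{hsu} achieve error $\eps$ in dimension $O(\eps^{-2}\ln K)$. Thus, the available bounds do not tell us which target losses can be handled to a given accuracy in polynomial dimension.

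We answer this question for all bounded target losses (Theorem~\ref{thm:main}). For any family of such losses, the following statements are equivalent. Each is understood for all $\eps>0$, and ``polynomial'' means polynomial in $\ln K$ and $1/\eps$.
\begin{enumerate}
\item Some convex surrogate of polynomial dimension is calibrated up to error $\eps$.
\item For every random pair $(X,Y)$ such that observing $X$ lowers the Bayes risk by at least $\eps$, there is $f:\Y\to\{\pm1\}$ for which the variance of $\E[f(Y)\mid X]$ is at least inverse polynomial.
\item For an unknown distribution on $\Y$, a prediction with excess loss at most $\eps$ can be found by adaptively reading one noisy bit from each of polynomially many samples.
\end{enumerate}
The second statement mentions neither convexity nor scores, and we use it to prove both positive and negative results. Section~\ref{sec:necessary} proves $1\Rightarrow2\Rightarrow3$ with no smoothness or boundedness assumption on the surrogate. The main work is $3\Rightarrow1$ (Section~\ref{sec:sufficient}). An adaptive procedure has exponentially many branches and changes its questions discontinuously, whereas we need a single convex function of few variables.

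Section~\ref{sec:online} shows that the same condition characterizes online structured prediction with noisy outputs. Section~\ref{sec:lower} gives exponential lower bounds for the edit distance, the truncated Hamming loss, and the clustering error.

Our results concern dimension, up to polynomial factors with large exponents. They do not determine the exact calibration dimension or address the cost of evaluating the surrogate and the decoding. The convex surrogate we construct may also be very badly conditioned. For online learning, Theorem~\ref{thm:poly} avoids this last issue by a gradient-type update whose constants are all polynomial.

\subsection{Additional Related Work}
\paragraph{Structured prediction.}
\citet{osokin} studied calibration up to a tolerance and stressed the role of constants that are exponential in the output size. \citet{cao} and \citet{mohri} constructed smooth surrogates with linear comparison inequalities. \citet{lovasz} showed that the Lov\'asz hinge is in general inconsistent for submodular losses; Theorem~\ref{thm:examples} gives a submodular loss for which every polynomial-dimensional convex surrogate fails. \citet{shibukawa} extended the method of \citet{sakaue} to bandit and delayed feedback, again for affine losses.

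\paragraph{Statistical queries.}
Procedures that read one noisy bit per sample are a form of statistical query algorithm \citep{klnrs}. \citet{fgv} solved stochastic convex programs with statistical queries and deduced lower bounds for convex relaxations. Their reduction depends on the range of the objective relative to the required accuracy, whereas our implication $1\Rightarrow3$ has no such dependence. Our step $2\Rightarrow3$ adapts the multiplicative-weights characterization of statistical query complexity by \citet{feldman}. In the other direction, \citet{abbe} simulated statistical query algorithms by gradient descent on non-convex models. We are not aware of an earlier simulation by a convex loss.

\section{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm, $\B^m$ the closed unit ball of $\R^m$, and $\triangle$ the set of distributions on a finite set $\Y$ of size $K\ge2$. For a function $F$ on $\Y$ and $p\in\triangle$, write $F(p)=\sum_yp_yF(y)$. A \emph{prior} is a random element $P$ of $\triangle$ with finitely many values. One may think of $P$ as the conditional law of the output given a random input. We use three standard facts.
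\begin{description}
\item[Minimax theorem] \citep{fan}. Let $\mathcal C$ be a compact convex subset of a Euclidean space, and let $F(\cdot,p)$ be affine for each $p\in\mathcal P\subseteq\triangle$. If $\min_{c\in\mathcal C}\E F(c,P)\le t$ for every prior with values in $\mathcal P$, then some $c\in\mathcal C$ has $F(c,p)\le t$ for all $p\in\mathcal P$.
\item[The $\pi/2$ theorem] \citep{nesterov}. For positive semidefinite $\Sigma\in\R^{\Y\times\Y}$ and $u:\Y\to\B^m$, we have $\sum_{y,y'}\Sigma_{yy'}\ip{u(y),u(y')}\le\frac\pi2\max_{f\in\{\pm1\}^\Y}f^\top\Sigma f$.
\item[Random projection] \citep{jl}. For $N\ge2$ vectors of norm at most one and $\delta\in(0,1)$, some linear map into dimension $O(\delta^{-2}\ln N)$ changes all their inner products and squared norms by at most $\delta$.
\end{description}

\subsection{Problem Setting}
Let $L:\Yh\times\Y\to[0,1]$ be a target loss, where $\Yh$ is the set of predictions. Usually $\Yh=\Y$; we assume only that the vectors $L(\widehat y;\cdot)$ form a nonempty closed set. We identify a randomized prediction with its expected loss vector $\alpha\in[0,1]^\Y$. These vectors form a compact convex set $\A$. The \emph{excess target loss}
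\[
 r_L(\alpha;p)=\alpha(p)-\min_{\alpha'\in\A}\alpha'(p)
\]
lies in $[0,1]$, is affine in $\alpha$, and is convex in $p$.

A \emph{convex surrogate} of dimension $d$ is a function $S:\Theta\times\Y\to\R_{\ge0}$ that is convex on a nonempty convex set $\Theta\subseteq\R^d$ for each $y$. Its excess loss is $r_S(\theta;p)=S(\theta;p)-\inf_{\theta'\in\Theta}S(\theta';p)$. A \emph{decoding} is a map $\psi:\Theta\to\A$.

\begin{definition}
The pair $(S,\psi)$ is \emph{$\eps$-calibrated} if, for every $p\in\triangle$ and every sequence $(\theta_i)$ with $r_S(\theta_i;p)\to0$, we have $\limsup_i r_L(\psi(\theta_i);p)\le\eps$. Let $d_\eps\ge1$ be the least dimension of such a pair.
\end{definition}
Decoding may be randomized, as in \citet{sakaue}. Appendix~\ref{app:det} shows that deterministic decoding leads to the same characterization.

\subsection{One-Bit Predictability}
For a prior $P$, define
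\[
 J(P)=\min_{\alpha\in\A}\E\,r_L(\alpha;P)
 \qquad\text{and}\qquad
 V(P)=\max_{f:\Y\to\{\pm1\}}\operatorname{Var}f(P).
\]
The first quantity is the amount by which observing the input lowers the Bayes risk. The second is the largest variance of a single output bit that the input explains. Applying the $\pi/2$ theorem to the covariance matrix of $P$ gives
\begin{equation}\label{eq:pi2}
 \E\|u(P)-u(\E P)\|\le\sqrt{\pi V(P)/2}\qquad\text{for all }u:\Y\to\B^m.
\end{equation}

\begin{definition}
Let $\beta_\eps$ be the least $\beta\ge0$ such that $J(P)\le\eps+\beta V(P)$ for every prior $P$.
\end{definition}

\begin{definition}
A \emph{one-bit protocol} of length $k$ interacts with an unknown $p\in\triangle$ as follows. In step $j=1,\dots,k$, it draws a test $f_j:\Y\to\{\pm1\}$ from a distribution determined by the previous tests and answers. The answer $b_j$ is $f_j(Y_j)$ for a fresh $Y_j\sim p$, flipped with probability $1/4$; its conditional mean is thus $f_j(p)/2$. The output is an element of $\A$ determined by the complete history. Let $k_\eps\ge1$ be the least length of a protocol whose output has expected excess target loss at most $\eps$ for every $p$.
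\end{definition}
A least value that does not exist is $+\infty$. Our main result relates the three quantities.

\begin{theorem}\label{thm:main}
For every target loss, $\eps\ge0$, and $\eta\in(0,1]$,
\[
 \beta_{\eps+\eta}\le\frac{700\,d_\eps^2}{\eta^3},\qquad
 k_{\eps+\eta}\le1+\frac{18\,\beta_\eps^2\ln K}{\eta^2},\qquad
 d_{\eps+5\eta}=O\!\left(\frac{k_\eps^8\ln K}{\eta^{16}}\right),
\]
where the implicit constant is absolute.
\end{theorem}
The three bounds are proved in Theorem~\ref{thm:lower}, Proposition~\ref{prop:protocol}, and Theorem~\ref{thm:upper}.

\subsection{Examples}
\paragraph{Affine losses.}
Suppose that $L(\widehat y;y)=\ip{\phi(\widehat y),u(y)}+c(y)$ with $\|\phi\|\le A$ and $\|u\|\le1$. A prediction that is optimal for $q=\E P$ has excess loss at most $2A\|u(p)-u(q)\|$ at $p$. By \eqref{eq:pi2} and the AM--GM inequality, $\beta_\eps\le2A^2/\eps$. The 0-1 loss is a case with $A=1$.

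\paragraph{Geodesically convex losses.}
Let $\Yh$ be a compact, geodesically convex subset of a Hadamard manifold, with diameter $D$. Suppose that each $L(\cdot;y)$ is differentiable and geodesically convex, with gradient norm at most $G$. Let $a$ minimize $L(\cdot;q)$ for $q=\E P$, and put $u(y)=\operatorname{grad}L(a;y)$. For each $b\in\Yh$, optimality gives $\ip{u(q),\log_ab}\ge0$, and hence
\[
 L(a;p)-L(b;p)\le-\ip{u(p),\log_ab}\le D\|u(p)-u(q)\|.
\]
Thus, $\beta_\eps\le D^2G^2/(2\eps)$. Theorem~\ref{thm:main} then yields an ordinary convex surrogate of dimension $\poly(DG,\ln K,1/\eps)$, whatever the curvature and dimension of the manifold. For $\Y\subseteq\Yh$ and the squared distance divided by $D^2$, we have $DG\le2$. This includes the prediction of positive definite matrices under the affine-invariant metric, a task studied by \citet{rudi}.

\section{From Convex Surrogates to One-Bit Protocols}\label{sec:necessary}
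We begin with a version of the subgradient argument of \citet{ramaswamy} and \citet{flats}.

\begin{lemma}\label{lem:flat}
Let $d=d_\eps$, and let $q\in\triangle$ have full support. There are $g:\Y\to\R^d$ with $g(q)=0$ and $\alpha\in\A$ such that $r_L(\alpha;p)\le\eps$ for every $p\in\triangle$ with $g(p)=0$.
\end{lemma}
\begin{proof}
Let $(S,\psi)$ be $\eps$-calibrated in dimension $d$, and let $F_y$ equal $q_yS(\cdot;y)$ on $\Theta$ and $+\infty$ elsewhere. For proper convex functions with a common domain, the convex conjugates satisfy $(\sum_yF_y)^*(0)=\min\{\sum_yF_y^*(z_y):\sum_yz_y=0\}$ \citep[Theorem~16.4]{rockafellar}. This value is finite since $S\ge0$. Take a minimizer, and set
\[
 g(y)=z_y/q_y,\qquad A(\theta;y)=\ip{g(y),\theta}-F_y^*(z_y)/q_y.
\]
Then $g(q)=0$, $A\le S$ on $\Theta$, and $A(\cdot;q)$ is the constant $\inf_\theta S(\theta;q)$.

Choose $\theta_i$ with $r_S(\theta_i;q)\to0$ such that $\psi(\theta_i)$ converges to some $\alpha\in\A$. Since $q$ has full support, $S(\theta_i;y)-A(\theta_i;y)\to0$ for each $y$. If $g(p)=0$, then $A(\cdot;p)$ is a constant lower bound on $S(\cdot;p)$. Hence $r_S(\theta_i;p)\to0$, and calibration gives $r_L(\alpha;p)\le\eps$.
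\end{proof}

The lemma says nothing directly about distributions for which $g(p)$ is merely small, and $g$ may be arbitrarily large on rare outputs. The next proof makes it robust by truncation.

\begin{theorem}\label{thm:lower}
Every prior satisfies $J(P)\le\eps+9\,(d_\eps^2V(P))^{1/4}$. Consequently, $\beta_{\eps+\eta}\le700\,d_\eps^2/\eta^3$.
\end{theorem}
\begin{proof}
We may assume $\eps\le1$. By mixing $P$ with a vanishing amount of the uniform distribution, we may also assume that $q=\E P$ has full support. Take $d$, $g$, and $\alpha$ from Lemma~\ref{lem:flat}, and let $\mathcal G\subseteq\R^\Y$ be the span of the coordinates of $g$. Fix $\alpha'\in\A$. The linear program $\max\{\alpha(p)-\alpha'(p):p\in\triangle,\ g(p)=0\}$ is feasible and has value at most $\eps$. By duality, some $h\in\mathcal G$ satisfies
\[
 \alpha(y)-\alpha'(y)\le\eps+h(y)\qquad\text{for all }y.
\]
In particular, $h\ge-2$. Since $h(q)=0$, it follows that $\E_{y\sim q}|h(y)|\le4$.

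John's theorem states that a norm on a space of dimension at most $d$ is within a factor $\sqrt d$ of a Euclidean norm. Thus, $\mathcal G$ has a basis, written as a vector-valued function $u$, such that
\[
 \|v\|/\sqrt d\le\E_{y\sim q}|\ip{v,u(y)}|\le\|v\|\qquad\text{for all }v.
\]
The left inequality gives $h=\ip{v,u}$ with $\|v\|\le4\sqrt d$. Averaging the right one over a standard Gaussian vector gives $\E_{y\sim q}\|u(y)\|\le\sqrt{\pi d/2}$.

For $\rho>0$, let $O=\{y:\|u(y)\|>\sqrt{\pi d/2}/\rho\}$, so that $q(O)\le\rho$. Let $\widetilde u$ equal zero on $O$ and $u$ elsewhere. Since $h(q)=0$ and $h\ge-2$, we have $\ip{v,\widetilde u(q)}\le2\rho$. Using $\alpha-\alpha'\le1$ on $O$, we obtain, for every $p$,
\[
 \alpha(p)-\alpha'(p)\le\eps+p(O)+\ip{v,\widetilde u(p)}
 \le\eps+p(O)+2\rho+4\sqrt d\,\|\widetilde u(p)-\widetilde u(q)\|.
\]
The last expression does not depend on $\alpha'$, so it bounds $r_L(\alpha;p)$. Taking expectations and using \eqref{eq:pi2} yields
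\[
 J(P)\le\eps+3\rho+2\pi d\sqrt{V(P)}/\rho.
\]
Optimizing $\rho$ proves the first claim, as $2\sqrt{6\pi}<9$. The second follows from $9x^{1/4}\le\eta+700x/\eta^3$, which is AM--GM applied to three copies of $\eta/3$ and to $700x/\eta^3$.
\end{proof}

Next, we build a protocol by multiplicative weights, following \citet{feldman}. The protocol maintains a guess $q$ of $p$. Either the prediction attached to $q$ is good, or a random test improves the guess.

\begin{proposition}\label{prop:protocol}
It holds that $k_{\eps+\eta}\le1+18\,\beta_\eps^2\ln K/\eta^2$.
\end{proposition}
\begin{proof}
Let $\beta=\beta_\eps<\infty$ and fix $q\in\triangle$. Every prior satisfies $J(P)\le\eps+\beta\max_f\E(f(P)-f(q))^2$. By the minimax theorem, there are $\alpha_q\in\A$ and a distribution $\nu_q$ over tests such that
\begin{equation}\label{eq:local}
 r_L(\alpha_q;p)\le\eps+\beta\,\E_{f\sim\nu_q}(f(p)-f(q))^2\qquad\text{for all }p.
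\end{equation}
Let $q_1$ be uniform. In step $j$, draw $f_j\sim\nu_{q_j}$, set $c_j=2b_j-f_j(q_j)\in[-3,3]$, and let $q_{j+1}$ be proportional to $q_j\exp(\gamma c_jf_j)$. By Hoeffding's lemma,
\[
 \mathrm{KL}(p\|q_j)-\mathrm{KL}(p\|q_{j+1})\ge\gamma c_j(f_j(p)-f_j(q_j))-9\gamma^2/2.
\]
Given the past and $f_j$, the mean of $c_j$ is $f_j(p)-f_j(q_j)$. Since $\mathrm{KL}(p\|q_1)\le\ln K$, summing over $j$ and optimizing $\gamma$ gives
\[
 \frac1k\sum_{j=1}^k\E(f_j(p)-f_j(q_j))^2\le\frac{\ln K}{\gamma k}+\frac{9\gamma}2=\sqrt{\frac{18\ln K}k}.
\]
By \eqref{eq:local}, the output $\frac1k\sum_j\alpha_{q_j}$ has expected excess loss at most $\eps+\beta\sqrt{18\ln K/k}$.
\end{proof}

\section{From One-Bit Protocols to Convex Surrogates}\label{sec:sufficient}
Throughout this section, fix a protocol of length $k=k_\eps$ with expected excess loss at most $\eps$, and let
\[
 \kappa=k/\eta\qquad\text{and}\qquad n=\lceil(4\kappa/\eta)^2\rceil.
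\]
We first use the protocol to assign an ideal score to each distribution. We then find update directions that move any poorly performing score toward the ideal one. Finally, we encode a whole trajectory of these updates as the minimizer of a convex loss.

\subsection{Embedding a Protocol}
The next lemma gives one fixed embedding of $\triangle$ with the following property. Whenever the input is valuable, a single output noticeably moves the posterior mean of the embedding. We use square roots of transcript probabilities, a familiar device in communication complexity \citep{baryossef}.

\begin{lemma}\label{lem:embed}
There is a map $p\mapsto\xi_p$ from $\triangle$ into the unit ball of a Euclidean space such that, for every prior $P$ and an output $Y$ drawn from $P$,
\[
 J(P)\le\eps+\eta+\kappa\,\E\bigl\|\E[\xi_P\mid Y]-\E\xi_P\bigr\|.
\]
\end{lemma}
\begin{proof}
A \emph{node} at level $j$ is a history $v=(f_1,b_1,\dots,f_{j-1},b_{j-1},f_j)$; write $f_v=f_j$. For a function $\tau$ from nodes to $[-1,1]$, run the protocol with an answer of mean $\tau(v)/2$ at node $v$. Let $\mu_\tau(v)$ be the probability of reaching $v$, and let $\alpha_\tau$ be the expected output. Note that $\sum_v\mu_\tau(v)=k$. The actual run on $p$ corresponds to $\tau_p(v)=f_v(p)$. Define
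\[
 D(\tau,p)=\sum_v\sqrt{\mu_\tau(v)\mu_{\tau_p}(v)}\,(f_v(p)-\tau(v))^2.
\]

We first bound the excess loss of $\alpha_\tau$ by $D$. Let $A_j$ be the sum of $\sqrt{\mu_\tau(v)\mu_{\tau_p}(v)}$ over level $j$, and let $A_{k+1}$ be the analogous sum over complete histories. Given the history, the next test has the same law in both runs. Hence $A_1=1$ and
\[
 A_j-A_{j+1}=\sum_{v\text{ at level }j}\sqrt{\mu_\tau(v)\mu_{\tau_p}(v)}\cdot\frac12\sum_{b=\pm1}\left(\sqrt{\tfrac12+\tfrac b4\tau(v)}-\sqrt{\tfrac12+\tfrac b4f_v(p)}\right)^2.
\]
The functions $t\mapsto\sqrt{1/2\pm t/4}$ are $\frac14$-Lipschitz on $[-1,1]$, so $1-A_{k+1}\le D(\tau,p)/16$. The total variation distance between the two laws of the complete history is at most $\sqrt{2(1-A_{k+1})}$. Since excess losses lie in $[0,1]$,
\begin{equation}\label{eq:hellinger}
 r_L(\alpha_\tau;p)\le\eps+\sqrt{D(\tau,p)/8}\le\eps+\eta+\frac{D(\tau,p)}{32\eta}.
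\end{equation}

Now define a vector with two coordinates per node:
\[
 \xi_p=\frac1{\sqrt{2k}}\Bigl(\sqrt{\mu_{\tau_p}(v)}\;\bigl(1,\ f_v(p)\bigr)\Bigr)_v.
\]
Its norm is at most one. Given a prior, write $\E\xi_P=(s_v,u_v)_v$. Since $|u_v|\le s_v$, we can choose $\tau(v)\in[-1,1]$ with $u_v=\tau(v)s_v$. Set
\[
 h(y)=\frac1{\sqrt{8k}}\Bigl(\sqrt{\mu_\tau(v)}\,(f_v(y)-\tau(v))\;\bigl(-\tau(v),\ 1\bigr)\Bigr)_v.
\]
Direct substitution gives $\|h(y)\|\le1$, $\ip{h(y),\E\xi_P}=0$, and $\ip{h(p),\xi_p}=D(\tau,p)/(4k)$. Therefore,
\[
 \frac{\E D(\tau,P)}{4k}=\E\ip{h(Y),\xi_P-\E\xi_P}\le\E\bigl\|\E[\xi_P\mid Y]-\E\xi_P\bigr\|.
\]
The claim follows from $J(P)\le\E\,r_L(\alpha_\tau;P)$, \eqref{eq:hellinger}, and $4k/(32\eta)\le\kappa$.
\end{proof}

\subsection{Low-Dimensional Update Directions}
The embedding has an enormous dimension, but its defining property survives random projection. The minimax theorem then turns that property into update directions.

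\begin{proposition}\label{prop:field}
For some $m=O(n^3\ln K)$, there are ideal scores $w_p^*\in2\B^m$ for $p\in\triangle$, a smooth map $\varphi:\R^m\to\A$, and smooth maps $g(\cdot;y):\R^m\to\B^m$ such that
\begin{equation}\label{eq:field}
 r_L(\varphi(w);p)\le\eps+3\eta+2\kappa\ip{g(w;p),w-w_p^*}\qquad\text{for all }w\in\R^m,\ p\in\triangle.
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal P_n$ be the set of empirical distributions of $n$ outputs, so that $|\mathcal P_n|\le K^n$. Choose a linear map $R$ into dimension $m=O(n^3\ln K)$ that preserves inner products among $\{\xi_p:p\in\mathcal P_n\}$ up to $1/n$. For these $p$, put $\zeta_p=R\xi_p\in2\B^m$. If $x$ is a difference of two convex combinations of these $\xi_p$, then $\|x\|^2\le\|Rx\|^2+4/n$, and thus $\|x\|\le\|Rx\|+2/\sqrt n$.

Fix $w\in\R^m$. Every integrable random vector $Z$ satisfies $\E\|Z-\E Z\|\le2\E\|w-Z\|$. Hence, by Lemma~\ref{lem:embed} and $\kappa/\sqrt n\le\eta/4$, every prior with values in $\mathcal P_n$ satisfies
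\[
 J(P)\le\eps+\tfrac32\eta+2\kappa\,\E\bigl\|w-\E[\zeta_P\mid Y]\bigr\|
 =\eps+\tfrac32\eta+2\kappa\max_{g:\Y\to\B^m}\E\ip{g(P),w-\zeta_P}.
\]
By the minimax theorem, there are $\alpha_w\in\A$ and $g_w:\Y\to\B^m$ with
\begin{equation}\label{eq:emp}
 r_L(\alpha_w;p)\le\eps+\tfrac32\eta+2\kappa\ip{g_w(p),w-\zeta_p}\qquad\text{for all }p\in\mathcal P_n.
\end{equation}

For general $p$, let $\widetilde p$ be the empirical distribution of $n$ independent draws from $p$, and define $w_p^*=\E\zeta_{\widetilde p}$. We have $\E g_w(\widetilde p)=g_w(p)$ and $\E\|g_w(\widetilde p)-g_w(p)\|\le1/\sqrt n$. Consequently,
\[
 \E\ip{g_w(\widetilde p),w-\zeta_{\widetilde p}}
 =\ip{g_w(p),w-w_p^*}-\E\ip{g_w(\widetilde p)-g_w(p),\zeta_{\widetilde p}}
 \le\ip{g_w(p),w-w_p^*}+2/\sqrt n.
\]
Averaging \eqref{eq:emp} and using convexity of $r_L$ in $p$ gives
\[
 r_L(\alpha_w;p)\le\eps+\tfrac52\eta+2\kappa\ip{g_w(p),w-w_p^*}\qquad\text{for all }p\in\triangle.
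\]

Finally, take a smooth, locally finite partition of unity $(\omega_z)_z$ on $\R^m$, indexed by a fine lattice, with $\omega_z$ supported within distance $\eta/(4\kappa)$ of $z$. Set $\varphi(w)=\sum_z\omega_z(w)\alpha_z$ and $g(w;y)=\sum_z\omega_z(w)g_z(y)$. Average the last inequality at the points $z$ with weights $\omega_z(w)$. Replacing $z$ by $w$ in the second argument of the inner product costs at most $\eta/2$, which proves \eqref{eq:field}.
\end{proof}

\subsection{Convexification}
The maps $g(\cdot;y)$ need not be gradients. However, following them amounts to estimating a sequence of means, each defined in terms of the previous ones. Lexicographically ordered losses are a known way to elicit such sequences \citep{fissler}. We show that an ordinary weighted sum does so approximately and is jointly convex.

\begin{lemma}\label{lem:convexify}
Let $\Theta=\B^{m_1}\times\dots\times\B^{m_N}\subset\R^d$, and let $\Pi$ be the Euclidean projection onto $\Theta$. For each $j$ and $y$, let $\Phi_j(\theta;y)\in\B^{m_j}$ be a smooth function of $\theta\in\R^d$ that depends only on the blocks $\theta_1,\dots,\theta_{j-1}$. Define
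\[
 \mathrm{err}(\theta;p)=\max_j\|\theta_j-\Phi_j(\theta;p)\|.
\]
For every $\delta>0$, there is a Lipschitz convex surrogate $S$ on $\R^d$ with $\mathrm{err}(\Pi\theta;p)\le\delta+r_S(\theta;p)$ for all $\theta$ and $p$.
\end{lemma}
\begin{proof}
For $M\ge\delta^{-2}$ to be chosen, put $\Lambda_j=(1+M)^{N-j}$, so that $\Lambda_j-M\sum_{i>j}\Lambda_i=1$. On $\Theta$, define
\[
 S_0(\theta;y)=\sum_{j=1}^N\Lambda_j\|\theta_j-\Phi_j(\theta;y)\|^2.
\]

\emph{Convexity.} Fix $y$, write $e_j=\theta_j-\Phi_j(\theta;y)$, and let dots denote derivatives in a direction $u=(u_1,\dots,u_N)$. The difference $u_j-\dot e_j$ is linear in $u_1,\dots,u_{j-1}$, and $\ddot e_j$ is quadratic in those blocks. The coefficients are uniformly bounded on $\Theta\times\Y$. By induction, $\|u_j\|^2$ is at most a constant times $\sum_{i\le j}\|\dot e_i\|^2$. Since $\|e_j\|\le2$, we can therefore choose $M$ so large that
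\[
 |\ip{e_j,\ddot e_j}|\le M\sum_{i<j}\|\dot e_i\|^2
\]
for all $j$, $y$, $u$, and $\theta\in\Theta$. This condition does not involve the weights $\Lambda_j$. It follows that
\[
 \tfrac12\ddot S_0=\sum_j\Lambda_j\bigl(\|\dot e_j\|^2+\ip{e_j,\ddot e_j}\bigr)
 \ge\sum_j\Bigl(\Lambda_j-M\sum_{i>j}\Lambda_i\Bigr)\|\dot e_j\|^2\ge0.
\]

\emph{Accuracy.} Fix $p$, $\theta\in\Theta$, and $j$. The bias--variance decomposition gives
\[
 S_0(\theta;p)=\sum_i\Lambda_i\bigl(\|\theta_i-\Phi_i(\theta;p)\|^2+\sigma_i(\theta)\bigr),
\]
where $\sigma_i(\theta)\in[0,1]$ depends only on blocks before $i$. Let $\theta'\in\Theta$ agree with $\theta$ before block $j$, and define $\theta_i'=\Phi_i(\theta';p)$ recursively for $i\ge j$. Passing from $\theta$ to $\theta'$ leaves the terms $i<j$ and the variance $\sigma_j$ unchanged. It removes the bias in term $j$ and increases each later term by at most $\Lambda_i$. Thus,
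\[
 r_{S_0}(\theta;p)\ge\Lambda_j\|\theta_j-\Phi_j(\theta;p)\|^2-\sum_{i>j}\Lambda_i.
\]
Dividing by $\Lambda_j\ge1$ yields $\mathrm{err}^2\le r_{S_0}+1/M$. Hence $\mathrm{err}\le\delta/2+\mathrm{err}^2/(2\delta)\le\delta+r_{S_0}/(2\delta)$.

\emph{Extension.} Let $G$ bound $\|\nabla S_0\|$ on $\Theta\times\Y$. For $\theta\in\R^d$, set
\[
 S_1(\theta;y)=\max_{\theta'\in\Theta}\bigl\{S_0(\theta';y)+\ip{\nabla S_0(\theta';y),\theta-\theta'}\bigr\}+G\|\theta-\Pi\theta\|.
\]
This function is convex and Lipschitz, equals $S_0$ on $\Theta$, and is at least $S_0(\Pi\theta;y)\ge0$. Therefore, $r_{S_1}(\theta;p)\ge r_{S_0}(\Pi\theta;p)$, and $S=S_1/(2\delta)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:upper}
There are a Lipschitz convex surrogate $S$ on $\R^d$, with $d=O(k_\eps^8\eta^{-16}\ln K)$, and a decoding $\psi$ such that
\begin{equation}\label{eq:comparison}
 r_L(\psi(\theta);p)\le\eps+5\eta+r_S(\theta;p)\qquad\text{for all }\theta\in\R^d,\ p\in\triangle.
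\end{equation}
\end{theorem}
\begin{proof}
Take the objects of Proposition~\ref{prop:field}. Let $\Theta=(\B^m)^n$, whose dimension is $d=nm=O(n^4\ln K)$, as claimed. For $\theta=(\theta_1,\dots,\theta_n)$ and $\gamma=2/\sqrt n$, define
\[
 w_j=-\gamma\sum_{i<j}\theta_i,\qquad \Phi_j(\theta;y)=g(w_j;y),\qquad \overline\psi(\theta)=\frac1n\sum_{j=1}^n\varphi(w_j).
\]
Let $\theta\in\Theta$. Expanding $\|w_{j+1}-w_p^*\|^2$ and telescoping gives
\[
 \sum_{j=1}^n\ip{\theta_j,w_j-w_p^*}\le\frac{\|w_p^*\|^2}{2\gamma}+\frac{\gamma n}2\le2\sqrt n.
\]
Also, $\|w_j-w_p^*\|\le4\sqrt n$ and $\|g(w_j;p)-\theta_j\|\le\mathrm{err}(\theta;p)$. Averaging \eqref{eq:field} over $w_1,\dots,w_n$ and using $4\kappa/\sqrt n\le\eta$, we obtain
\begin{equation}\label{eq:cascade}
 r_L(\overline\psi(\theta);p)\le\eps+4\eta+8\kappa\sqrt n\;\mathrm{err}(\theta;p).
\end{equation}
Apply Lemma~\ref{lem:convexify} with $\delta=\eta/(8\kappa\sqrt n)$, multiply the resulting surrogate by $8\kappa\sqrt n$, and set $\psi=\overline\psi\circ\Pi$.
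\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Local conditions suffice]
Theorem~\ref{thm:lower} uses only the conclusion of Lemma~\ref{lem:flat}. That necessary condition, which concerns one distribution at a time, is therefore also sufficient, up to a polynomial increase in dimension and a small increase in tolerance. Non-convex surrogates can satisfy it as well. Suppose that $S$ is differentiable on $\R^d$, that each $S(\cdot;p)$ has a stationary point, and that all its stationary points decode to excess loss at most $\eps$ at $p$. The condition then holds with $g(y)=\nabla S(\theta;y)$ at a stationary point $\theta$ for $q$. Thus, any such surrogate can be replaced by a convex one of polynomially larger dimension.
\end{remark}

\section{Surrogate Regret Bounds with Noisy Outputs}\label{sec:online}
We now return to online structured prediction. In round $t$, an adversary who knows the past chooses an input $x_t$ with $\|x_t\|\le C$ and a distribution $p_t\in\triangle$. The learner sees $x_t$, makes a randomized prediction $\alpha_t\in\A$, and observes $y_t\sim p_t$. For a convex surrogate $S$ on $\R^d$, we say that the learner has surrogate regret $\mathcal R_T$ \emph{at tolerance $\eps$} if, for every adversary and every fixed linear estimator $U$,
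\begin{equation}\label{eq:regret}
 \E\sum_{t=1}^Tr_L(\alpha_t;p_t)\le\eps T+\E\sum_{t=1}^Tr_S(Ux_t;p_t)+\mathcal R_T(U).
\end{equation}
When $\eps=0$, each $p_t$ is a point mass, and both losses have infimum zero for each output, this is the criterion of \citet{sakaue}. Under noise, it compares the learner with the Bayes rule and charges only for the approximation error of $U$. The next theorem shows that Theorem~\ref{thm:main} determines the score dimension needed for such a guarantee.

\begin{theorem}\label{thm:online}
\textup{(i)} Let $S$ be the surrogate of Theorem~\ref{thm:upper}, with Lipschitz constant $G$. Online gradient descent with decoding $\psi$ achieves $\mathcal R_T(U)=G^2C^2\|U\|_{\mathrm F}^2/(4\eta)$ at tolerance $\eps+6\eta$.

\textup{(ii)} Conversely, suppose that for some convex surrogate on $\R^d$, some learner achieves $\mathcal R_T(U)=o(T)$ at tolerance $\eps$ for each $U$. Then $d\ge d_\eps$.
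\end{theorem}
\begin{proof}
For any vectors $g_t$ with $\|g_t\|\le G$, the iterates $W_1=0$ and $W_{t+1}=W_t-\gamma g_tx_t^\top$ satisfy the usual telescoping bound
\begin{equation}\label{eq:ogd}
 \sum_{t=1}^T\ip{g_t,W_tx_t-Ux_t}\le\frac{\|U\|_{\mathrm F}^2}{2\gamma}+\frac{\gamma G^2C^2T}2.
\end{equation}
For (i), play $\psi(W_tx_t)$, let $g_t$ be a subgradient of $S(\cdot;y_t)$ at $W_tx_t$, and set $\gamma=2\eta/(G^2C^2)$. By convexity, the right-hand side of \eqref{eq:ogd} bounds $\E\sum_t(r_S(W_tx_t;p_t)-r_S(Ux_t;p_t))$. Combining this with \eqref{eq:comparison} proves the claim.

For (ii), fix $\theta\in\R^d$ and a prior $P$. Use a constant input $x\ne0$, take $U$ with $Ux=\theta$, and let the $p_t$ be independent copies of $P$. Since $\alpha_t$ is independent of $p_t$, the left-hand side of \eqref{eq:regret} is at least $TJ(P)$. Letting $T\to\infty$ gives $J(P)\le\eps+\E\,r_S(\theta;P)$. By the minimax theorem, some $\psi(\theta)\in\A$ satisfies $r_L(\psi(\theta);p)\le\eps+r_S(\theta;p)$ for all $p$. Hence $(S,\psi)$ is $\eps$-calibrated.
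\end{proof}

The geometric weights in Lemma~\ref{lem:convexify} can make $G$ very large. We avoid them by following the directions of Proposition~\ref{prop:field} directly. This resembles the GLM-tron \citep{glmtron}, whose analysis also rests on updates that point toward the correct parameter on average.

\begin{theorem}\label{thm:poly}
Let $\kappa=k_\eps/\eta$, and take $\varphi$, $g$, and $w^*$ from Proposition~\ref{prop:field}, in dimension $m=O(k_\eps^6\eta^{-12}\ln K)$. Starting from $W_1=0$, play $\alpha_t=\varphi(W_tx_t)$ and update $W_{t+1}=W_t-\frac{\eta}{\kappa C^2}\,g(W_tx_t;y_t)x_t^\top$. Then, for every $U$,
\[
 \E\sum_{t=1}^Tr_L(\alpha_t;p_t)\le(\eps+4\eta)T+2\kappa\,\E\sum_{t=1}^T\|Ux_t-w_{p_t}^*\|+\frac{\kappa^2C^2\|U\|_{\mathrm F}^2}\eta.
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:field} at $W_tx_t$, and split $W_tx_t-w_{p_t}^*$ into $W_tx_t-Ux_t$ and $Ux_t-w_{p_t}^*$. The second part contributes at most $2\kappa\|Ux_t-w_{p_t}^*\|$. In the first part, we may replace $g(W_tx_t;p_t)$ by $g(W_tx_t;y_t)$ in expectation. Now use \eqref{eq:ogd} with $G=1$ and $\gamma=\eta/(\kappa C^2)$.
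\end{proof}
Thus, any calibrated convex surrogate of polynomial dimension, however badly conditioned, implies an online learner whose dimension and regret constants are all polynomial. We do not know whether polynomial constants can always be achieved by a convex loss itself.

\section{Exponential Lower Bounds for Edit Distance and Related Losses}\label{sec:lower}
By Theorem~\ref{thm:lower}, any prior with $J(P)>\eps$ certifies that
\begin{equation}\label{eq:certificate}
 d_\eps\ge\frac{(J(P)-\eps)^2}{81\sqrt{V(P)}}.
\end{equation}
We apply this to three losses. Let $\ell\ge4$ be even, and let $H$ be the Hamming distance on $\Yh=\Y=\{\pm1\}^\ell$. The \emph{truncated Hamming loss} $\min\{H,\ell/2\}/\ell$ is a monotone submodular function of the set of wrong labels. The \emph{clustering error} $\min\{H,\ell-H\}/\ell$ compares two-way partitions up to renaming the parts. For the \emph{edit distance}, $\Yh=\Y$ consists of the strings of length at most $3\ell$ over $2\ell+2$ letters. The loss is $\ed/(3\ell)$, where $\ed$ is the least number of insertions, deletions, and substitutions.

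\begin{theorem}\label{thm:examples}
The truncated Hamming loss and the clustering error have $d_\eps=\Omega(2^{\ell/2}/\ell^3)$ for $\eps\le\ell^{-3/2}/12$. The edit distance has $d_\eps=\Omega(2^{\ell/2}/\ell^5)$ for $\eps\le\ell^{-5/2}/432$.
\end{theorem}
\begin{proof}
\emph{Losses on the cube.} With $\odot$ denoting the entrywise product, define
\[
 h(z)=z_1z_2\cos\Bigl(\frac\pi4\sum_{j\ge3}z_j\Bigr),\qquad p_x(y)=2^{-\ell}\bigl(1+h(x\odot y)\bigr).
\]
Each $p_x$ is a distribution, since $|h|\le1$ and $h$ has mean zero. Let $P=p_X$ for uniform $X$; then $\E P$ is uniform. As $e^{\mathrm i\pi z_j/4}=(1+\mathrm iz_j)/\sqrt2$, every Fourier coefficient of $h$ has magnitude at most $2^{1-\ell/2}$. Parseval's identity gives $\operatorname{Var}f(P)=\sum_I\widehat f(I)^2\widehat h(I)^2$, and hence $V(P)\le2^{2-\ell}$.

For even $s$, the mean of $z_1z_2|z_1+z_2+s|$ over uniform $z_1,z_2$ is $(|s+2|+|s-2|-2|s|)/4$. This equals one if $s=0$ and zero otherwise. For uniform $z$, the standard bound $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$ thus gives
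\[
 \E\Bigl[h(z)\Bigl|\sum_jz_j\Bigr|\Bigr]=\Pr\Bigl(\sum_{j\ge3}z_j=0\Bigr)\ge\frac1{\sqrt{2\ell}},
 \qquad\text{while}\qquad \E\Bigl[h(z)\sum_jz_j\Bigr]=0.
\]
The two losses of a prediction $a$ are $\frac12-\frac{|\ip{a,y}|+\ip{a,y}}{4\ell}$ and $\frac12-\frac{|\ip{a,y}|}{2\ell}$. Under $\E P$, all predictions have the same expected loss. Under $p_x$, the prediction $x$ improves on this value by at least $1/(4\ell\sqrt{2\ell})$. Therefore, $J(P)\ge\ell^{-3/2}/6$ for both losses, and \eqref{eq:certificate} applies.

\emph{Edit distance.} Use the letters $(j,\pm1)$ for $j=1,\dots,\ell$, together with $\#$ and $\star$. For $a,y\in\{\pm1\}^\ell$, define the strings
\[
 Z(a)=(1,a_1)\cdots(\ell,a_\ell),\qquad A(a)=Z(a)\,\#^{\ell/2},\qquad B(y)={\star}^{\ell}\,\#^{\ell/2}\,Z(y)\,{\star}^{\ell/2}.
\]
The indexed letters and the letters $\#$ occur in opposite orders in $A(a)$ and $B(y)$. Hence a common subsequence has length at most $\max\{\ell/2,\ell-H(a,y)\}$, and each unmatched letter of $B(y)$ costs an operation. Aligning $A(a)$ with the first or the second half of $B(y)$ attains the resulting bound, so
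\begin{equation}\label{eq:edit}
 \ed(A(a),B(y))=2\ell+\min\{H(a,y),\ell/2\}.
\end{equation}

We next force optimal predictions to have the form $A(a)$. Let $A_\pm=A(\pm\mathbf1)$. An edit script from $A_+$ to $A_-$ must remove all $\ell$ letters $(j,+1)$ and create all $\ell$ letters $(j,-1)$, so it has at least $\ell$ operations. If it has exactly $\ell$, then each operation substitutes a negative letter for a positive one. No letter moves or is changed twice, so all intermediate strings have the form $A(a)$. Consequently, $\ed(s,A_+)+\ed(s,A_-)$ equals $\ell$ if $s=A(a)$ for some $a$, and is at least $\ell+1$ otherwise. Under the uniform distribution $p_0$ on $\{A_+,A_-\}$, the strings $A(a)$ therefore tie, and all others are worse by at least $1/(6\ell)$.

Let $\delta=1/(12\ell)$, let $Q$ be the image of $P$ under $B$, and put $P'=(1-\delta)p_0+\delta Q$. Since $(1-\delta)/(6\ell)\ge\delta$, some $A(a)$ is optimal for each value of $P'$ and for $\E P'$. By \eqref{eq:edit}, $J(P')$ is $\delta/3$ times the value of $J(P)$ for the truncated Hamming loss. Thus, $J(P')\ge\ell^{-5/2}/216$, while $V(P')\le V(P)\le2^{2-\ell}$. Applying \eqref{eq:certificate} completes the proof.
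\end{proof}
In particular, for large $\ell$, no convex loss over polynomially many factor scores is calibrated for the edit distance at this tolerance, whatever the decoding. This covers conditional random fields and max-margin models with such scores. The 0-1 loss on the same strings, by contrast, has $d_\eps\le\poly(\ell,1/\eps)$.

\appendix
\section{Deterministic Decoding}\label{app:det}
Our lower bounds already cover deterministic decodings. For the upper bound, we add one block that estimates the losses of a short list of candidate predictions.

\begin{proposition}
Let $d$ be the dimension in Theorem~\ref{thm:upper}. Inequality \eqref{eq:comparison} can be achieved with a deterministic decoding, in dimension $O(d\,\eta^{-2}\ln K)$, with $7\eta$ in place of $5\eta$.
\end{proposition}
\begin{proof}
Keep $\Theta$ and $\overline\psi$ from the proof of Theorem~\ref{thm:upper}. By uniform continuity, there is $a>0$ such that $\overline\psi$ varies by at most $\eta$ in the maximum norm on the intersection of $\Theta$ with any cube of side $a$. Consider the $d+1$ grids of such cubes shifted by $ia\mathbf1/(d+1)$ for $i=0,\dots,d$. Each coordinate of a point is closer than $a/(2d+2)$ to a grid boundary for at most one $i$. Thus, in some grid, the point is at least this far from the boundary of its cube.

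For each cube $Q$ that meets $\Theta$, choose a smooth $\chi_Q:\R^d\to[0,1]$ that is supported in the interior of $Q$ and equals one at the points of $Q$ at least $a/(2d+2)$ from its boundary. Draw $s=\lceil\eta^{-2}\ln(2K)\rceil$ predictions from $\overline\psi$ at a point of $Q\cap\Theta$. By Hoeffding's inequality and a union bound over $\Y$, some outcome $\widehat y_{Q,1},\dots,\widehat y_{Q,s}$ has an average loss vector within $2\eta$ of $\overline\psi(\theta)$ for all $\theta\in Q\cap\Theta$.

Append a block of dimension $m'=(d+1)s$, where coordinate $(i,l)$ of $\Phi_{n+1}(\theta;y)$ is
\[
 \frac1{\sqrt{m'}}\sum_{Q\text{ in grid }i}\chi_Q(\theta_1,\dots,\theta_n)\,L(\widehat y_{Q,l};y).
\]
This map is smooth and takes values in $\B^{m'}$. To decode a point of $\Theta\times\B^{m'}$, choose a grid $i$ with a cube $Q$ for which $\chi_Q=1$, and output the $\widehat y_{Q,l}$ whose coordinate $(i,l)$ in $\theta_{n+1}$ is smallest. The best candidate in this list has excess loss at most $r_L(\overline\psi;p)+2\eta$. The chosen one is worse by at most $2\sqrt{m'}\,\mathrm{err}$. By \eqref{eq:cascade}, its excess loss is therefore at most $\eps+6\eta+\Gamma\,\mathrm{err}$, where $\Gamma=8\kappa\sqrt n+2\sqrt{m'}$. Apply Lemma~\ref{lem:convexify} to the $n+1$ blocks with $\delta=\eta/\Gamma$, and multiply the surrogate by $\Gamma$.
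\end{proof}

\end{document}
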